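\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{The Failure Probability in the Random Subset Sum Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Lueker states that, with probability at least $1-\eps$, the subset sums of $\cO(\log(1/\eps))$ independent uniform variables over $[-1,1]$ approximate every value in $[-1,1]$ up to error $\eps$.
We show that the least sample size with this property is $2\log_2(1/\eps)+\log_2\log(1/\eps)+\cO(1)$.
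More generally, for every sample size $n=\cO(\log(1/\eps))$, we determine up to constant factors the probability that some value is left without an approximation.
This gives the optimal sample size, up to an additive constant, for any failure probability $\delta$ between a fixed power of $\eps$ and $1/2$.
With no relation between $\eps<1/3$ and $\delta<1$, we show that the optimal size is $(1+o(1))\log_2(1/(\eps\delta))$ as $\eps\delta\to0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Subset Sum Problem} asks whether some of $n$ given numbers add up to a given target.
It is NP-complete \cite{GJ79}, and its typical behaviour is studied through the \emph{Random Subset Sum Problem (RSSP)}, in which the numbers are independent random variables and a small error is tolerated.
A basic fact about the RSSP is that one short sample serves a whole interval of targets.

To state it, let $X_1,\dots,X_n$ be independent and uniform over $[-1,1]$, and define the \emph{failure probability}
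\[
    q(n,\eps)=\Pr\Bigl[\text{there is } z\in[-1,1] \text{ such that } \Bigl\lvert z-\sum_{i\in S}X_i\Bigr\rvert>\eps \text{ for all } S\subseteq[n]\Bigr].
\]
It is non-increasing in both arguments.
Let $N(\eps,\delta)$ be the least $n$ for which $q(n,\eps)\le\delta$.
Logarithms are natural unless a base is shown.

\begin{theorem}[Lueker \cite{Lue98}, as stated in \cite{dC23}]\label{thm:lueker}
    There is a constant $C$ such that $N(\eps,\eps)\le \lceil C\log(1/\eps)\rceil$ for all $\eps\in(0,1/3)$.
\end{theorem}

Da Cunha, d'Amore, Giroire, Lesfari, Natale and Viennot \cite{dC23} gave an elementary proof of this theorem.
Their argument was adapted to discrete variables by Kumar and Natale \cite{KN26}, and a version of the theorem for random vectors appears in \cite{Bec22}.
In applications such as the Strong Lottery Ticket Hypothesis \cite{Pen20}, many instances must succeed together, so the dependence on $\delta$ matters as much as the dependence on $\eps$.
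The best explicit constants we know of are those of Chen and Teuscher \cite{CT26}.
They give the bound $7.96\log_2 w+5.19\log_2(1/\delta)+\cO(1)$ on the number of variables needed to place a subset sum in each of $w$ equal parts of $[-1/2,1/2]$ with probability $1-\delta$.

Sharper results are known for related questions.
For number partitioning, which has a single target, Borgs, Chayes and Pittel \cite{BCP01} located the threshold.
Borgs, Chayes, Mertens and Nair \cite{BCMN09} proved a Poisson limit in windows that hold a bounded number of sums on average.
In an abelian group of order $p$, Erd\H{o}s and R\'enyi \cite{ER65} showed that the subset sums of $\log_2p+\log_2\log p+\cO(1)$ random elements cover the group with probability at least $1/2$.
For prime $p$, Ma and Tang \cite{MT26}, improving on Erd\H{o}s and Hall \cite{EH78}, proved that $\log_2p+(\frac12-o(1))\log_2\log p$ elements are needed.
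None of these results determines the optimal constant in \cref{thm:lueker}, which concerns an event of exponentially small probability.

In this work we find that constant, together with the second-order term.
Both follow from a two-sided estimate of the failure probability.

\begin{theorem}\label{thm:prob}
    For every $K\ge2$ there are $c,C>0$ such that, for all $\eps\in(0,1/3)$ and $1\le n\le K\log(1/\eps)$,
    \[
        \frac{c}{T\sqrt{\log T}}\le q(n,\eps)\le\frac{C}{T\sqrt{\log T}},
        \qquad\text{where } T=\max\Bigl\{2,\ \frac{\eps\,2^n}{n^{3/2}}\Bigr\}.
    \]
\end{theorem}

\begin{theorem}\label{thm:size}
    Let $\eps\in(0,1/3)$.
    \begin{enumerate}
        \item[(a)] Fix $K'\ge1$. For $\eps^{K'}\le\delta\le1/2$, with an implied constant that depends only on $K'$,
        \[
            N(\eps,\delta)=\log_2\frac1{\eps\delta}+\frac32\log_2\log\frac1\eps-\frac12\log_2\log\frac1\delta+\cO(1).
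        \]
        In particular, the optimal sample size in \cref{thm:lueker} is
        \[
            N(\eps,\eps)=2\log_2\frac1\eps+\log_2\log\frac1\eps+\cO(1).
        \]
        \item[(b)] Uniformly over $\eps\in(0,1/3)$ and $\delta\in(0,1)$, we have $N(\eps,\delta)=(1+o(1))\log_2\frac1{\eps\delta}$ as $\eps\delta\to0$.
    \end{enumerate}
\end{theorem}

The proofs in \cite{Lue98,dC23} reveal the variables one at a time and follow the measure of the set of approximated values.
We use that approach only to remove the last few uncovered values.
Our starting point is the well-known fact that changing the signs of the inputs translates the set of subset sums (see, e.g., \cite[Section~5.1]{CT26}).
It turns $q(n,\eps)$ into the expected proportion of the subset sums of $|X_1|,\dots,|X_n|$ that lie within distance $1$ of a value with no approximation.
We show that such values are present where the sums have density well below $n/\eps$, and absent where the density is well above it.
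It then remains to count the sums in the two sparse tails.

Two estimates make this precise.
The first loses a factor $e^{o(n)}$ but fails with probability at most $2^{-n}$, so it controls the atypical samples.
The second is a Poisson approximation for the probability that a window contains no sum, valid when the mean number of sums in it is a small multiple of $n$.
Like Ma and Tang \cite{MT26}, who reach means $n^{\alpha}$ with $\alpha<1/2$ modulo a prime, we use inclusion--exclusion followed by a second moment argument.
To reach linear means with real variables, we restrict inclusion--exclusion to families of subsets that are linearly independent in a quantitative sense.
We control the error by an approximate form of Odlyzko's theorem \cite{Odl88} on the span of random vertices of the cube.

\section{The argument}

After some preliminaries, we prove the rough bound in \cref{sec:rough}.
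We compute the density of the sums in \cref{sec:density} and prove the Poisson approximation in \cref{sec:poisson}.
The theorems are deduced in \cref{sec:final}.

\subsection{Preliminaries}

For a vector $y$ and a set of indices $S$, write $y(S)=\sum_{i\in S}y_i$.
A real number $x$ is an \emph{$\eps$-hole} of $y$ if $|x-y(S)|>\eps$ for all $S$.
A set $S$ is \emph{$\eps$-exposed} if there is an $\eps$-hole within distance $1$ of $y(S)$.
Unless stated otherwise, these terms refer to the vector $Y$ with coordinates $Y_i=|X_i|$, which are independent and uniform over $[0,1]$.
We write $|U|$ for the Lebesgue measure of $U\subseteq\R$, and $f\asymp g$ when $f=\cO(g)$ and $g=\cO(f)$.

\begin{lemma}\label{lem:flip}
    For all $\eps>0$, the expected number of $\eps$-exposed sets is $2^nq(n,\eps)$.
    If $\eps<1/3$, then $q(n,\eps)\ge\min\{1,\,2^{-n}/(3\eps)\}$.
\end{lemma}
\begin{proof}
The set $S^-=\{i:X_i<0\}$ is uniformly distributed and independent of $Y$, and $X(S)=Y(S\triangle S^-)-Y(S^-)$ for all $S$.
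So $z$ has no approximation exactly when $z+Y(S^-)$ is an $\eps$-hole of $Y$.
Hence $q(n,\eps)$ is the probability that $S^-$ is $\eps$-exposed, which proves the first claim.

If $S$ is not $\eps$-exposed, each point of $[Y(S)-1,Y(S)-\eps)$ is within $\eps$ of a subset sum smaller than $Y(S)$.
There must then be at least $(1-\eps)/(2\eps)\ge1/(3\eps)$ such sums.
Thus, in increasing order of sums, the first $\min\{2^n,\lceil1/(3\eps)\rceil\}$ sets are $\eps$-exposed.
\end{proof}

Once the holes have small measure, a few more variables remove them.
The next lemma combines the squaring step of \cite{ER65} with the doubling of the error used in \cite{dC23}.

\begin{lemma}\label{lem:square}
    Let $\eps,\tau\in(0,1)$ and let $t$ be a positive integer with $\tau^t\le\eps$.
    Suppose that the $\eps$-holes of a fixed vector have measure at most $\tau^2$ in $[\alpha,\beta]$.
    Append to the vector $2t$ independent uniform variables over $[0,1]$.
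    With probability at least $1-(4\tau)^t$, the new vector has no $2\eps$-hole in $[\alpha+2t+1,\beta-1]$.
\end{lemma}
\begin{proof}
Let $U_i$ be the set of $\eps$-holes in $[\alpha+i,\beta]$ after $i$ variables have been appended.
If the next variable equals $u$, then $U_{i+1}\subseteq U_i\cap(U_i+u)$.
By Fubini's theorem, the conditional expectation of $|U_{i+1}|$ is at most $|U_i|^2\le\tau^2|U_i|$.
So, given the past, $|U_{i+1}|>\tau|U_i|$ has probability at most $\tau$.
This happens at $t$ or more steps with probability at most $\binom{2t}{t}\tau^t\le(4\tau)^t$.
Otherwise $|U_{2t}|\le\tau^t\le\eps$.
A $2\eps$-hole $x$ in the stated interval would give $[x-\eps,x+\eps]\subseteq U_{2t}$, a contradiction.
\end{proof}

We also need the standard low-frequency part of the local limit theorem.

\begin{lemma}\label{lem:low}
    Let $y\in[0,1]^n$, and let $S$ contain each $i$ independently with probability $p_i$.
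    Let $\mu$, $\sigma^2$ and $\phi$ be the mean, variance and characteristic function of $y(S)$.
    Then
    \begin{equation}\label{eq:char}
        |\phi(\xi)|\le\exp\Bigl(-2\sum_ip_i(1-p_i)\sin^2(\xi y_i/2)\Bigr).
    \end{equation}
    Moreover, $\int_{-1}^1|\phi|=\cO(1/\sigma)$ and, as $\sigma\to\infty$, uniformly in all other parameters,
    \[
        \psi(x):=\frac1{2\pi}\int_{-1}^1\phi(\xi)e^{-\mathrm{i}\xi x}\diff\xi
        =\frac{e^{-(x-\mu)^2/(2\sigma^2)}+o(1)}{\sigma\sqrt{2\pi}}.
    \]
\end{lemma}
\begin{proof}
The identity $|1-p+pe^{\mathrm{i}u}|^2=1-4p(1-p)\sin^2(u/2)$ gives \cref{eq:char}.
For $|\xi|\le1$ it follows that $|\phi(\xi)|\le e^{-2\sigma^2\xi^2/\pi^2}$, which bounds the integral.
Along any sequence of instances with $\sigma\to\infty$, Lindeberg's central limit theorem shows that $\phi(u/\sigma)e^{-\mathrm{i}u\mu/\sigma}\ind_{|u|\le\sigma}$ tends to $e^{-u^2/2}$ pointwise.
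By dominated convergence, it does so in $L^1$.
The substitution $\xi=u/\sigma$ gives the last claim.
\end{proof}

\subsection{A bound up to a subexponential factor}\label{sec:rough}

Here we show that, with overwhelming probability, at most $e^{o(n)}/\eps$ sets are exposed.
In this subsection, $n$ is large, all estimates are uniform in $\eps$, and
\[
    m=\bigl\lceil n/\sqrt{\log n}\,\bigr\rceil,\qquad s=\lceil n^{2/3}\rceil,\qquad t=\lceil n^{1/5}\rceil,\qquad r=\lceil n^{1/10}\rceil,\qquad \tau=e^{-n/(4r)}.
\]
Let $R$ consist of the last $2t$ indices of $[n]$, and let $\bar Y_i=\lfloor nY_i\rfloor/n$.
We first prove that a short interval containing many sums gives rise to an interval without holes.

\begin{lemma}\label{lem:crowded}
    Let $2^{-n}\le\eps\le e^{-s}$.
    Fix an integer $j$ and a partition of $[n]\setminus R$ into sets $A$ and $B$ with $|B|=m$.
    The following holds with probability $1-e^{-\omega(n)}$: if at least $1/\eps$ sets $S\subseteq A$ satisfy $\bar Y(S)\in[j,j+1)$, then there is no $2\eps$-hole within distance $3t$ of $x^*=j+Y(B)/2$.
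\end{lemma}
\begin{proof}
We reveal the blocks $A$, $B$ and $R$ in this order.

\emph{The block $A$ covers a set of measure $e^{-o(n)}$.}
Condition on $(\bar Y_i)_{i\in A}$ and suppose that the hypothesis holds.
The variables $Y_i$, $i\in A$, are still independent, with densities bounded by $n$.
Fix a family $\mathcal F$ of $\lceil e^{-s}/\eps\rceil$ of the sets in the hypothesis, so that $|\mathcal F|\le2e^{-s}/\eps$.

Suppose that $S_0,\dots,S_s\in\mathcal F$ have affinely independent indicator vectors.
The integer matrix with rows $\ind_{S_l}-\ind_{S_0}$, $1\le l\le s$, has an $s\times s$ minor of absolute value at least $1$.
Conditioning on the variables outside that minor shows that the vector $(Y(S_l)-Y(S_0))_{l}$ has density at most $n^s$.
So the probability that this vector lies in $[-2\eps,2\eps]^s$ for some such tuple is at most
\[
    |\mathcal F|^{s+1}(4n\eps)^s\le2^n(8ne^{-s})^s=e^{-\omega(n)}.
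\]
Assume that there is no such tuple.
An affine subspace of dimension less than $s$ contains at most $2^s$ vertices of the cube, since it projects injectively onto fewer than $s$ coordinates.
Therefore no point is within $\eps$ of $Y(S)$ for more than $2^s$ sets $S\in\mathcal F$.
It follows that
\[
    V=\bigcup_{S\in\mathcal F}[Y(S)-\eps,Y(S)+\eps]\subseteq[j-1,j+3]
    \qquad\text{satisfies}\qquad |V|\ge2\eps|\mathcal F|2^{-s}\ge e^{-2s}.
\]

\emph{The block $B$ leaves few holes.}
Now fix $(Y_i)_{i\in A}$.
Let $\phi$, $\psi$ and $\sigma$ be as in \cref{lem:low} for the sum of a uniformly random subset of $B$, whose mean is $Y(B)/2$.
The function $f(x)=2^{-m}\sum_{S\subseteq B}\ind_V(x-Y(S))$ vanishes at every $\eps$-hole of $(Y_i)_{i\in A\cup B}$.
By Plancherel's theorem,
\[
    \|f-\ind_V*\psi\|_2^2=|V|\,\mathcal E,
    \qquad\text{where}\qquad
    \mathcal E=\int_{|\xi|>1}|\phi(\xi)|^2\,\frac{|\widehat{\ind_V}(\xi)|^2}{2\pi|V|}\diff\xi,
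\]
and the last fraction is a probability density on $\R$.
We have $|\phi(\xi)|^2=\prod_{i\in B}\cos^2(\xi Y_i/2)$ and, for $|\xi|\ge1$,
\[
    \E\cos^{2r}(\xi Y_i/2)\le\Bigl(\frac2{|\xi|}+\frac1\pi\Bigr)\int_0^\pi\cos^{2r}u\diff u=\cO(r^{-1/2}).
\]
Jensen's inequality gives $\E\mathcal E^r\le\cO(r^{-1/2})^m$.
By Markov's inequality,
\[
    \Pr[\mathcal E>\tau^4]\le e^n\,\cO(r^{-1/2})^m=e^{-\omega(n)}.
\]

Except with probability $2^mn^{-m/20}=e^{-\omega(n)}$, at least half of the $Y_i$ with $i\in B$ exceed $n^{-1/10}$.
In that case $mn^{-1/5}/8\le\sigma^2\le m/4$, so $t=o(\sigma)$ and $\sigma=o(\sqrt n)$.
By \cref{lem:low}, $\psi\ge n^{-1/2}$ within distance $7t$ of $Y(B)/2$.
Hence $\ind_V*\psi\ge|V|n^{-1/2}$ on $[x^*-6t,x^*+6t]$.
When also $\mathcal E\le\tau^4$, the zeros of $f$ in this interval have measure at most $n\mathcal E/|V|\le ne^{2s}\tau^4\le\tau^2$.

\emph{The block $R$ removes them.}
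Since $(4\tau)^t=e^{-\omega(n)}$ and $\eps\ge2^{-n}$, \cref{lem:square} applies to the interval $[x^*-6t,x^*+6t]$ and completes the proof.
\end{proof}

The exceptional probability is small enough for a union bound over all partitions.
We can therefore choose the partition to suit each exposed set.

\begin{lemma}\label{lem:rough}
    Uniformly over $\eps\in(0,1)$, with probability at least $1-2^{-n}$, at most $e^{o(n)}/\eps$ sets are $2\eps$-exposed.
\end{lemma}
\begin{proof}
The claim is trivial for $\eps<2^{-n}$, and for $\eps>e^{-s}$ it follows from the case $\eps=e^{-s}$.
In the remaining range, with probability at least $1-2^{-n}$, the conclusion of \cref{lem:crowded} holds for all partitions and all $j\in\{0,\dots,n\}$.
Assume that it does.

Discard the sets $S$ for which $S$ or its complement has fewer than $m$ elements outside $R$.
There are $e^{o(n)}$ of them.
For every other $S$, build a set $B\subseteq[n]\setminus R$ of size $m$ one element at a time.
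Take the new element from $S$ if currently $Y(B\cap S)\le Y(B\setminus S)$, and from the complement of $S$ otherwise.
The two sums never differ by more than $1$, so in the end $|Y(B\cap S)-Y(B)/2|\le1/2$.
Put $A=[n]\setminus(B\cup R)$ and $j=\lfloor\bar Y(S\cap A)\rfloor$, and give $S$ the label $(B,S\setminus A,j)$.

By construction, $|Y(S)-j-Y(B)/2|\le2t+3\le3t-1$.
If $S$ is $2\eps$-exposed, \cref{lem:crowded} thus shows that fewer than $1/\eps$ subsets of $A$ have rounded sum in $[j,j+1)$.
So fewer than $1/\eps$ sets carry the label of $S$.
The number of labels is at most $(n+1)\binom nm2^{m+2t}=e^{o(n)}$.
\end{proof}

\subsection{Density of the subset sums}\label{sec:density}

We now turn to estimates that lose only constant factors.
Fix $K\ge2$.
Choose $\theta_0>0$ so that a Bernoulli variable with parameter $1/(1+e^{\theta_0/(8K)})$ has entropy at most $1/(4K)$, and let $p_0=1/(1+e^{\theta_0})$.
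For a constant $\gamma>0$, put
\[
    \kappa=1/\lceil e^{\gamma n}\rceil,\qquad h=\kappa^2,\qquad k=\lceil\gamma n\rceil.
\]
We take $\gamma$ small enough, in terms of $K$, that for all large $n$
\begin{gather}
    e^{-n/K}\le\kappa^2,\qquad 16k\le n/20,\qquad e^{-p_0n/40}\le\kappa^3,\label{eq:c1}\\
    e^{-n/(32K^2)}+50\kappa^{-5}e^{-n/2000}\le\kappa^2,\label{eq:c2}\\
    k^2\Bigl(\frac{16en}{k+1}\Bigr)^{k+1}\kappa^{-6}(1-p_0^2)^n\le\kappa.\label{eq:c3}
\end{gather}
In the remaining lemmas, $n$ is large in terms of $K$, and asymptotic notation is uniform in everything except $K$.

Call $y\in[0,1]^n$ \emph{regular} if at most $n/(4K)$ of its coordinates are smaller than $1/(8K)$ and
\begin{equation}\label{eq:regular}
    \sum_i\sin^2(\xi y_i/2)\ge n/20\qquad\text{whenever }1\le|\xi|\le\kappa^{-5}.
\end{equation}
Divide $[0,1]^n$ into cubes of side $\kappa$.
Call a cube \emph{typical} if regular points make up at least a fraction $1-\kappa$ of its volume.

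\begin{lemma}\label{lem:typical}
    The vector $Y$ lies in a typical cube with probability at least $1-\kappa$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, the first condition of regularity fails with probability at most $e^{-n/(32K^2)}$.
For $\xi\ge1$ we have $\E\sin^2(\xi Y_i/2)=\frac12(1-\frac{\sin\xi}{\xi})>0.079$.
So, for fixed $\xi$, the sum in \cref{eq:regular} is below $0.06n$ with probability at most $e^{-n/2000}$.
That sum is even and $(n/2)$-Lipschitz in $\xi$, so it suffices to exclude this on a grid of spacing $1/50$ in $[1,\kappa^{-5}]$.
By \cref{eq:c2}, $Y$ is regular with probability at least $1-\kappa^2$, and Markov's inequality gives the claim.
\end{proof}

Fix a typical cube $Q$ and a regular point $y^0\in Q$.
We write $\Pr_Q$ and $\E_Q$ when conditioning on $Y\in Q$.
To study sums far from their centre, we use the classical exponential change of measure.
For $\theta\in[0,\theta_0]$, let
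\[
    P_\theta(S)=\frac{e^{-\theta y^0(S)}}{Z_\theta},\qquad Z_\theta=\prod_i\bigl(1+e^{-\theta y^0_i}\bigr).
\]
Under $P_\theta$, each $i$ belongs to $S$ independently with probability $1/(1+e^{\theta y_i^0})\in[p_0,1/2]$.
Let $\mu_\theta$ and $\sigma^2_\theta$ be the mean and variance of $y^0(S)$, and let $H_\theta=\log Z_\theta+\theta\mu_\theta$ be the entropy of $P_\theta$.
Differentiation gives $\mu_\theta'=-\sigma_\theta^2$ and $H_\theta'=-\theta\sigma_\theta^2$.
The first condition of regularity and the choice of $\theta_0$ then yield
\begin{equation}\label{eq:entropy}
    \mu_\theta\asymp n,\qquad\sigma_\theta^2\asymp n,\qquad n\log2-H_\theta\asymp n\theta^2,\qquad H_{\theta_0}\le\frac n{2K}.
\end{equation}

Let $G(u)=h^{-1}\max\{0,1-|u|/h\}$, a probability density supported on $[-h,h]$.
We compare the smoothed density $D_y$ of the sums with its predicted order $\rho_\theta$, where
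\[
    D_y(x)=\sum_{S\subseteq[n]}G(y(S)-x),
    \qquad
    \rho_\theta(x)=\frac{Z_\theta e^{\theta x}}{\sqrt n}=\frac{e^{H_\theta+\theta(x-\mu_\theta)}}{\sqrt n}.
\]

\begin{lemma}\label{lem:density}
    Let $\theta\in[0,\theta_0]$.
    \begin{enumerate}
        \item[(a)] If $y\in Q$ is within $\ell^1$-distance $nh/20$ of a regular point, then $D_y(x)=\cO(\rho_\theta(x))$ for all $x$.
        \item[(b)] If $|x_0-\mu_\theta|\le\sqrt n$, there is a number $d\asymp\rho_\theta(x_0)$ such that $D_y(x)=(1+\cO(n^2\kappa))\,d$ for all regular $y\in Q$ and all $x\in[x_0-\kappa,x_0+\kappa]$.
    \end{enumerate}
\end{lemma}
\begin{proof}
For $y\in Q$, every set that contributes to $D_y(x)$ satisfies $|y^0(S)-x|\le n\kappa+h$.
Hence
\begin{equation}\label{eq:tilt}
    D_y(x)=(1+\cO(n\kappa))\,Z_\theta e^{\theta x}\sum_SP_\theta(S)\,G(y(S)-x).
\end{equation}
Let $\phi_y$ be the characteristic function of $y(S)$ under $P_\theta$, so that $|\phi_y(\xi)-\phi_{y^0}(\xi)|\le n\kappa|\xi|$.

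For (a), we argue as in Esseen's concentration inequality \cite{Ess66}.
Since
\[
    G(u)\le\frac2h\Bigl(\frac{\sin(u/(2h))}{u/(2h)}\Bigr)^2=2\int_{-1/h}^{1/h}(1-h|\xi|)e^{\mathrm{i}\xi u}\diff\xi,
\]
the sum in \cref{eq:tilt} is at most $2\int_{-1/h}^{1/h}|\phi_y|$.
By \cref{lem:low}, the range $|\xi|\le1$ contributes $\cO(n^{-1/2})$.
For $1\le|\xi|\le1/h$, moving from the regular point to $y$ changes the sum in \cref{eq:regular} by at most $\frac1{2h}\cdot\frac{nh}{20}=\frac n{40}$.
So $|\phi_y(\xi)|\le e^{-p_0n/40}\le\kappa^3$ by \cref{eq:char}, and this range contributes $\cO(\kappa)$.

For (b), Fourier inversion writes the sum in \cref{eq:tilt} as
\[
    \frac1{2\pi}\int_\R\Bigl(\frac{\sin(h\xi/2)}{h\xi/2}\Bigr)^2\phi_y(\xi)e^{-\mathrm{i}\xi x}\diff\xi.
\]
The squared factor has integral $2\pi/h$.
By regularity, the range $1\le|\xi|\le\kappa^{-5}$ therefore contributes at most $\kappa^3/h=\kappa$ in absolute value.
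The range $|\xi|>\kappa^{-5}$ contributes $\cO(\kappa^5/h^2)=\cO(\kappa)$.
The range $|\xi|\le1$ contributes $\psi(x_0)+\cO(n\kappa)$, where $\psi$ is the function of \cref{lem:low} for $y^0$ and $P_\theta$.
That lemma and \cref{eq:entropy} give $\psi(x_0)\asymp n^{-1/2}$, so we can take $d=Z_\theta e^{\theta x_0}\psi(x_0)$.
\end{proof}

Integrating $D_y$ over $(-\infty,x+h]$ and $D_{y^0}$ over $[\mu_\theta-\sqrt n+h,\mu_\theta-h]$, we obtain two counting bounds.
For $\theta\in(0,\theta_0]$, regular $y\in Q$ and all $x$,
\begin{align}
    \#\{S:y(S)\le x\}&=\cO\bigl(\rho_\theta(x)/\theta\bigr),\label{eq:count-up}\\
    \#\{S:\mu_\theta-\sqrt n\le y^0(S)\le\mu_\theta\}&=\Omega\bigl(\rho_\theta(\mu_\theta)\min\{\sqrt n,1/\theta\}\bigr).\label{eq:count-down}
\end{align}

\subsection{Holes in a short window}\label{sec:poisson}

To pass from the scale $h$ to much finer scales, we use families of sets whose sums can be moved independently by small changes of $y$.
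Call a family $\cM$ of subsets of $[n]$ \emph{free} if $|\cM|\le k$ and
\[
    \sum_{S\in\cM}|a_S|\le8k\,\Bigl\|\sum_{S\in\cM}a_S\ind_S\Bigr\|_\infty\qquad\text{for all }a\in\R^{\cM}.
\]
Subfamilies of free families are free.
Call $\cM$ \emph{extendable} if $\cM\cup\{S\}$ is free for every non-empty $S\subseteq[n]$.
Extendable families are free and have fewer than $k$ members.
The following is the approximate form of Odlyzko's theorem that we need.

\begin{lemma}\label{lem:extend}
    Let $\theta\in[0,\theta_0]$, and let $\nu\le\kappa^{-3}P_\theta$ be a probability distribution on the non-empty subsets of $[n]$.
    Let $S_1,\dots,S_j$, with $0\le j<k$, be independent samples from $\nu$.
    With probability at least $1-\kappa$, they are distinct and form an extendable family.
\end{lemma}
\begin{proof}
The case $j=0$ is trivial.
Call the sample \emph{degenerate} if there are distinct $l,l'\in[j]$, a set $S_0$ and reals $a_0,\dots,a_j$ with
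\[
    \|a_0\ind_{S_0}+\dots+a_j\ind_{S_j}\|_\infty<\tfrac12\min\{|a_l|,|a_{l'}|\}.
\]
We bound the probability of this for $(l,l')=(1,2)$, with $S_3,\dots,S_j$ fixed.

For $(a,\eta)\in\R^{j+2}$ and $i\in[n]$, let $\Gamma_i$ be the set of pairs $(e_1,e_2)\in\{0,1\}^2$ for which some $e_0\in\{0,1\}$ satisfies
\[
    \Bigl|a_0e_0+a_1e_1+a_2e_2+\sum_{l\ge3}a_l\ind_{S_l}(i)\Bigr|<\eta.
\]
The sequence $(\Gamma_i)_{i\le n}$ is determined by which of $16n$ linear forms in $(a,\eta)$ are positive.
Homogeneous open half-spaces in $\R^{j+2}$ have VC-dimension $j+2\le k+1$.
By the Sauer--Shelah lemma \cite{Sau72}, at most $(16en/(k+1))^{k+1}$ sequences occur.

Suppose that $\eta=\frac12\min\{|a_1|,|a_2|\}>0$.
Three of the numbers $0$, $a_1$, $a_2$, $a_1+a_2$ are at pairwise distances at least $2\eta$, so two open intervals of length $2\eta$ cannot contain all four.
Hence $\Gamma_i\ne\{0,1\}^2$ for every $i$.
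Degeneracy at $(1,2)$ requires $(\ind_{S_1}(i),\ind_{S_2}(i))\in\Gamma_i$ for all $i$, for one of the sequences with this property.
For each such sequence, this has probability at most $\kappa^{-6}(1-p_0^2)^n$, by comparison with two independent samples from $P_\theta$.
By \cref{eq:c3}, the sample is degenerate with probability at most $\kappa$.

Now suppose that it is not degenerate.
Its members are distinct, since otherwise coefficients $1$ and $-1$ would witness degeneracy.
Let $S_0$ be any other non-empty set, take any coefficients, and let $\eta=\|\sum_{l=0}^ja_l\ind_{S_l}\|_\infty$.
We may assume that $|a_1|$ is the largest of $|a_1|,\dots,|a_j|$.
Then $|a_l|\le2\eta$ for $l\ge2$, and so $\|a_0\ind_{S_0}+a_1\ind_{S_1}\|_\infty\le2j\eta$.
One of $S_0$ and $S_1$ has an element outside the other, which bounds its coefficient by $2j\eta$.
Any element of the other set then bounds the other coefficient by $4j\eta$.
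Altogether $\sum_{l=0}^j|a_l|\le8j\eta$, so $\{S_0,\dots,S_j\}$ is free, as is its subfamily $\{S_1,\dots,S_j\}$.
\end{proof}

We can now prove the Poisson approximation.

\begin{lemma}\label{lem:poisson}
    There is a constant $\lambda_0\in(0,\gamma)$ with the following property.
    Let $\theta$, $x_0$ and $d$ be as in \cref{lem:density}(b), and let $I\subseteq[x_0-\kappa,x_0+\kappa]$ be a measurable set with $0<\lambda:=d|I|\le\lambda_0n$.
    Then
    \[
        \Pr\nolimits_Q[\,Y(S)\notin I\text{ for all }S\,]=(1+o(1))\,e^{-\lambda}.
    \]
\end{lemma}
\begin{proof}
Let $Q_0$ be the set of regular points of $Q$ at distance at least $nh$ from its boundary.
Then $\Pr_Q[Y\notin Q_0]\le\kappa+2n^2h/\kappa=\cO(n^2\kappa)$.
Let $Q_1$ and $Q_2$ be the closed $\ell^1$-neighbourhoods of $Q_0$ of radii $8kh$ and $16kh$.
By \cref{eq:c1}, $Q_2\subseteq Q$ and \cref{lem:density}(a) applies to all points of $Q_2$.
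Define
\[
    \cW=\{S:Y(S)\in I\},\qquad w_y(S)=\int_IG(y(S)-x)\diff x,\qquad\Lambda(y)=\sum_Sw_y(S)=\int_ID_y(x)\diff x.
\]
As $x_0\asymp n$, we have $\emptyset\notin\cW$ and $w_y(\emptyset)=0$.
By \cref{lem:density}, there is a constant $C_0\ge1$ such that
\begin{equation}\label{eq:Lambda}
    \Lambda=(1+\cO(n^2\kappa))\lambda\ \text{ on }Q_0,\qquad\Lambda\le C_0\lambda\ \text{ on }Q_2.
\end{equation}

\emph{Moving the sums of a free family.}
Let $\cM$ be free and let $u\in[-h,h]^{\cM}$.
The linear functional $\sum_Sa_S\ind_S\mapsto\sum_Sa_Su_S$ is well defined on a subspace of $(\R^n,\|\cdot\|_\infty)$, and has norm at most $8kh$.
By the Hahn--Banach theorem, there is $\Delta\in\R^n$ with $\|\Delta\|_1\le8kh$ and $\Delta(S)=u_S$ for all $S\in\cM$.
Translation by $\Delta$ gives
\[
    \int_{Q_1}\prod_{S\in\cM}\ind_I(y(S))\diff y=\int_{Q_1-\Delta}\prod_{S\in\cM}\ind_I(y(S)+u_S)\diff y.
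\]
Since $Q_0\subseteq Q_1-\Delta\subseteq Q_2$, the right-hand side lies between the corresponding integrals over $Q_0$ and $Q_2$.
Averaging these bounds over independent $u_S$ with density $G$, we obtain
\begin{equation}\label{eq:sandwich}
    \E_Q\Bigl[\ind_{Q_0}(Y)\prod_{S\in\cM}w_Y(S)\Bigr]
    \le\Pr\nolimits_Q[Y\in Q_1,\ \cM\subseteq\cW]
    \le\E_Q\Bigl[\ind_{Q_2}(Y)\prod_{S\in\cM}w_Y(S)\Bigr].
\end{equation}

\emph{Counting free families.}
Let $F_j$ be the sum of the middle term of \cref{eq:sandwich} over all free families of size $j$.
Let $F_j^{\mathrm{ext}}$ be the same sum over extendable families.
For $y\in Q_0$, the distribution $\nu=w_y/\Lambda(y)$ satisfies $\nu(S)\le2/(hd)$.
On its support $y^0(S)=x_0+\cO(n\kappa)$, so that $P_\theta(S)\asymp1/(d\sqrt n)$.
Thus $\nu\le\cO(\sqrt n/h)P_\theta\le\kappa^{-3}P_\theta$, and \cref{lem:extend} applies.
Together with \cref{eq:sandwich}, it gives, for $j<k$,
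\[
    (1-\kappa)\frac{\E_Q[\ind_{Q_0}\Lambda^j]}{j!}\le F_j^{\mathrm{ext}}\le F_j\le\frac{\E_Q[\ind_{Q_2}\Lambda^j]}{j!}.
\]
By \cref{eq:Lambda}, both $F_j$ and $F_j^{\mathrm{ext}}$ therefore equal
\begin{equation}\label{eq:moments}
    \frac{\lambda^j}{j!}+\cO\Bigl(n^3\kappa\,\frac{(C_0\lambda)^j}{j!}\Bigr)\qquad(j<k).
\end{equation}
For $j=k$, we have $F_k^{\mathrm{ext}}=0$ and $F_k\le(C_0\lambda)^k/k!$.

\emph{Inclusion--exclusion.}
Let $\chi$ be the sum of $(-1)^{|\cM|}$ over all free $\cM\subseteq\cW$.
If $\cW$ is free, then $\chi=\ind_{\cW=\emptyset}$.
If it is not, then $\cW\neq\emptyset$ and no maximal free subfamily of $\cW$ is extendable.
Every free subfamily lies in a maximal one, so in both cases
\[
    |\chi-\ind_{\cW=\emptyset}|\le\sum_{\substack{\cM\subseteq\cW\text{ free,}\\ \text{not extendable}}}2^{|\cM|}.
\]
Taking expectations on the event $Y\in Q_1$ yields
\[
    \Bigl|\Pr\nolimits_Q[Y\in Q_1,\ \cW=\emptyset]-\sum_{j\le k}(-1)^jF_j\Bigr|\le\sum_{j\le k}2^j(F_j-F_j^{\mathrm{ext}}).
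\]
Inserting \cref{eq:moments} and the bounds for $F_k$ and $\Pr_Q[Y\notin Q_0]$, we find
\[
    \bigl|\Pr\nolimits_Q[\cW=\emptyset]-e^{-\lambda}\bigr|\le\cO\bigl(n^3\kappa e^{2C_0\lambda}\bigr)+3\sum_{j\ge k}\frac{(2C_0\lambda)^j}{j!}.
\]
The last sum is at most $e^{-k}e^{2eC_0\lambda}$.
The relative error is thus $\cO(n^3e^{-\gamma n+7C_0\lambda})$, and $\lambda_0=\gamma/(14C_0)$ has the required property.
\end{proof}

This identifies $n/\eps$ as the critical order of the density.

\begin{lemma}\label{lem:holes}
    There is a constant $b\in(0,1)$ such that the following holds under $\Pr_Q$ whenever $0<\eps\le e^{-n/K}$, $\theta\in[0,\theta_0]$ and $|x_0-\mu_\theta|\le\sqrt n$.
    \begin{enumerate}
        \item[(a)] If $\rho_\theta(x_0)\le bn/\eps$, then with probability $1-o(1)$ there is an $\eps$-hole within distance $\kappa$ of $x_0$.
        \item[(b)] If $\rho_\theta(x_0)\ge bn/\eps$, then $x_0$ is an $\eps$-hole with probability $e^{-\Omega(n)}$.
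    \end{enumerate}
\end{lemma}
\begin{proof}
Choose $b$ so that $4bd\le\lambda_0\rho_\theta(x_0)$ always holds in \cref{lem:density}(b), and recall that $\eps\le\kappa^2$.

For (a), let $v$ be the proportion of $\eps$-holes in $[x_0-\kappa/2,x_0+\kappa/2]$, and let $\lambda=2\eps d\le\lambda_0n/2$.
Apply \cref{lem:poisson} to single intervals of length $2\eps$, and to disjoint unions of two such intervals.
This gives
\[
    \E_Qv=(1+o(1))e^{-\lambda},\qquad\E_Qv^2\le(1+o(1))e^{-2\lambda}+4\eps/\kappa.
\]
As $\eps/\kappa\le\kappa=o(e^{-2\lambda})$, Chebyshev's inequality shows that $v>0$ with probability $1-o(1)$.

For (b), apply \cref{lem:poisson} to the interval with centre $x_0$ and radius $bn/\rho_\theta(x_0)\le\eps$, for which $\lambda\asymp n$ and $\lambda\le\lambda_0n$.
\end{proof}

\subsection{Combining the estimates}\label{sec:final}

We first count the exposed sets, and then deduce the two theorems.

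\begin{lemma}\label{lem:final}
    There is a positive integer $t$, depending only on $K$, such that the following holds.
    Let $n$ be large, let $0<\eps\le e^{-n/K}$, and put $T_0=\eps2^nn^{-3/2}$.
    If $T_0\le b$, then $q(n,\eps)>1/2$.
    If $T_0\ge2$, then
    \[
        q(n,\eps)=\Omega\Bigl(\frac1{T_0\sqrt{\log T_0}}\Bigr)
        \qquad\text{and}\qquad
        q(n+2t,2\eps)=\cO\Bigl(\frac1{T_0\sqrt{\log T_0}}\Bigr).
    \]
\end{lemma}
\begin{proof}
Fix a typical cube $Q$.
If \cref{lem:holes}(a) applies to $x_0=y^0(S)$, then $S$ is $\eps$-exposed with probability $1-o(1)$ under $\Pr_Q$, because $|Y(S)-y^0(S)|\le n\kappa$.

Suppose that $T_0\le b$, and take $\theta=0$.
Then $\rho_0(x)=2^n/\sqrt n\le bn/\eps$ for all $x$.
Since $\sigma_0^2\le n/4$, at least three quarters of all sets satisfy $|y^0(S)-\mu_0|\le\sqrt n$.
By \cref{lem:flip,lem:typical}, $q(n,\eps)\ge3/4-o(1)$.

Suppose now that $T_0\ge2$.
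By \cref{eq:entropy}, there is $\theta^*\in(0,\theta_0)$ with
\[
    H_{\theta^*}=\log(bn^{3/2}/\eps)=n\log2-\log(T_0/b).
\]
Write $\mu^*=\mu_{\theta^*}$ and $L=2^n/(T_0\sqrt{\log T_0})$.
Using \cref{eq:entropy} again,
\[
    \rho_{\theta^*}(\mu^*)=\frac{bn}\eps,\qquad\theta^*\asymp\sqrt{\frac{\log T_0}n},\qquad\frac{\rho_{\theta^*}(\mu^*)}{\theta^*}\asymp L.
\]
In particular, $1/\theta^*=\cO(\sqrt n)$ and $L=\Omega(n/\eps)$.

\emph{Lower bound.}
By \cref{eq:count-down}, there are $\Omega(L)$ sets with $\mu^*-\sqrt n\le y^0(S)\le\mu^*$.
\cref{lem:holes}(a) applies to each of them with $\theta=\theta^*$.
So $q(n,\eps)=\Omega(2^{-n}L)$ by \cref{lem:flip,lem:typical}.

\emph{Upper bound.}
Every $x\in[\mu^*,\mu_0]$ equals $\mu_\theta$ for some $\theta\in[0,\theta^*]$, and then $\rho_\theta(x)=e^{H_\theta}/\sqrt n\ge bn/\eps$.
By \cref{lem:holes}(b), the $\eps$-holes in $[\mu^*,\mu_0]$ have expected measure $e^{-\Omega(n)}$.
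The set of holes is symmetric about $Y([n])/2$, which is within $n\kappa$ of $\mu_0$.
Hence the $\eps$-holes in $[\mu^*,Y([n])-\mu^*]$ have expected measure at most $e^{-3c_1n}$, for some constant $c_1>0$.
Put $\tau=e^{-c_1n}$ and $t=\lceil1/c_1\rceil$, so that $\tau^t\le e^{-n}\le\eps$.
By Markov's inequality, that measure is at most $\tau^2$ with probability at least $1-\tau$.

Append $2t$ further variables and apply \cref{lem:square}.
With probability $1-e^{-\Omega(n)}$, the vector $(Y_1,\dots,Y_n)$ is regular and the longer vector has no $2\eps$-hole in
\[
    [\mu^*+2t+1,\ Y([n])-\mu^*-1].
\]
On this event, if $S\subseteq[n+2t]$ is $2\eps$-exposed, then $[n]\cap S$ or $[n]\setminus S$ has sum at most $\mu^*+2t+2$.
By \cref{eq:count-up}, there are $\cO(L)$ such sets $S$.

Now remove the conditioning on $Q$.
By \cref{lem:typical}, the number of $2\eps$-exposed subsets of $[n+2t]$ is $\cO(L)$ except with probability $e^{-\Omega(n)}$.
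By \cref{lem:rough}, it is at most $e^{o(n)}/\eps$ except with probability $2^{-n-2t}$.
Its expectation is therefore at most
\[
    \cO(L)+e^{-\Omega(n)}e^{o(n)}/\eps+1=\cO(L),
\]
and \cref{lem:flip} completes the proof.
\end{proof}

\begin{proof}[Proof of \cref{thm:prob}]
For bounded $n$, the quantity $T$ is bounded and $2^{-n}\le q(n,\eps)\le1$, so let $n$ be large.
The lower bound is in \cref{lem:final} when $T_0\ge2$.
When $T_0<2$, it follows by increasing $\eps$ to $2n^{3/2}2^{-n}$, which is at most $e^{-n/K}$ and makes $T_0=2$.
The upper bound is trivial for bounded $T$.
For large $T$, apply \cref{lem:final} to $n-2t$ and $\eps/2$, which changes $T_0$ by a bounded factor.
\end{proof}

\begin{proof}[Proof of \cref{thm:size}]
For (a), we may assume that $\eps$ is small, as otherwise both sides are bounded.
Let $n_0$ be the claimed expression without its error term, and let $W=1/(\delta\sqrt{\log(1/\delta)})$.
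Then $W\ge2$ and $W\sqrt{\log W}\asymp1/\delta$.
Let $U$ be a large constant, and consider an integer $n=n_0+u$ with $U\le|u|\le U+1$.
For small $\eps$ we have $\log(1/\eps)\le n\le K\log(1/\eps)$, where $K=2K'+2$.
Hence $T_0=\eps2^nn^{-3/2}\asymp2^uW$, with constants independent of $U$.

If $u>0$, \cref{thm:prob} gives $q(n,\eps)=\cO(2^{-U}\delta)$, which is at most $\delta$ for large $U$.
If $u<0$ and $T_0\le b$, then $q(n,\eps)>1/2\ge\delta$ by \cref{lem:final}.
If $u<0$ and $T_0>b$, then $T\le2T_0/b=\cO(2^{-U}W)$.
In this case \cref{thm:prob} gives $q(n,\eps)=\Omega(2^U\delta)$, which exceeds $\delta$ for large $U$.
By monotonicity in $n$, we conclude that $|N(\eps,\delta)-n_0|\le U+1$.

For (b), \cref{lem:flip} gives $N(\eps,\delta)\ge\log_2\frac1{3\eps\delta}$.
Conversely, \cref{lem:flip,lem:rough} give $q(n,\eps)\le2^{-n+o(n)}/\eps$ uniformly in $\eps$, which yields the matching upper bound.
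\end{proof}

We remark that \cref{thm:prob} needs some restriction on $n$.
For $\eps<1/3$, every set with $Y(S)<2/3$ is $\eps$-exposed, so the sets of size two alone give $q(n,\eps)\ge\frac29\binom n2 2^{-n}$.
For fixed $\eps$ and growing $n$, the expression in \cref{thm:prob} is only of order $n2^{-n}$.

\begin{thebibliography}{BCMN09}

\bibitem[BCMN09]{BCMN09}
Christian Borgs, Jennifer Chayes, Stephan Mertens, and Chandra Nair.
\newblock Proof of the local REM conjecture for number partitioning I: Constant energy scales.
\newblock {\em Random Structures and Algorithms}, 34, 2009. arXiv:cond-mat/0501760.

\bibitem[BCP01]{BCP01}
Christian Borgs, Jennifer Chayes, and Boris Pittel.
\newblock Phase transition and finite-size scaling for the integer partitioning problem.
\newblock {\em Random Structures and Algorithms}, 19:247--288, 2001.

\bibitem[BdC+22]{Bec22}
Luca Becchetti, Arthur da~Cunha, Andrea Clementi, Francesco d'Amore, Hicham Lesfari, Emanuele Natale, and Luca Trevisan.
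\newblock On the multidimensional random subset sum problem.
\newblock arXiv:2207.13944, 2022.

\bibitem[CT26]{CT26}
Edwin Chen and Christof Teuscher.
\newblock Inverse quadratic decay in random subset sum.
\newblock arXiv:2605.04465, 2026.

\bibitem[dCd+23]{dC23}
Arthur da~Cunha, Francesco d'Amore, Fr\'ed\'eric Giroire, Hicham Lesfari, Emanuele Natale, and Laurent Viennot.
\newblock Revisiting the random subset sum problem.
\newblock In {\em 31st Annual European Symposium on Algorithms (ESA)}, article 37, 2023. arXiv:2204.13929.

\bibitem[EH78]{EH78}
Paul Erd\H{o}s and Richard~R. Hall.
\newblock Some new results in probabilistic group theory.
\newblock {\em Commentarii Mathematici Helvetici}, 53:448--457, 1978.

\bibitem[ER65]{ER65}
Paul Erd\H{o}s and Alfr\'ed R\'enyi.
\newblock Probabilistic methods in group theory.
\newblock {\em Journal d'Analyse Math\'ematique}, 14:127--138, 1965.

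\bibitem[Ess66]{Ess66}
Carl-Gustav Esseen.
\newblock On the Kolmogorov--Rogozin inequality for the concentration function.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 5:210--216, 1966.

\bibitem[GJ79]{GJ79}
Michael~R. Garey and David~S. Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
\newblock W. H. Freeman, 1979.

\bibitem[KN26]{KN26}
Aakash Kumar and Emanuele Natale.
\newblock A unified framework for quantized and continuous strong lottery tickets.
\newblock arXiv:2607.03860, 2026.

\bibitem[Lue98]{Lue98}
George~S. Lueker.
\newblock Exponentially small bounds on the expected optimum of the partition and subset sum problems.
\newblock {\em Random Structures and Algorithms}, 12:51--62, 1998.

\bibitem[MT26]{MT26}
Jie Ma and Quanyu Tang.
\newblock An Erd\H{o}s problem on random subset sums in finite abelian groups.
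\newblock arXiv:2602.05768, 2026.

\bibitem[Odl88]{Odl88}
Andrew~M. Odlyzko.
\newblock On subspaces spanned by random selections of $\pm1$ vectors.
\newblock {\em Journal of Combinatorial Theory, Series A}, 47:124--133, 1988.

\bibitem[PRN+20]{Pen20}
Ankit Pensia, Shashank Rajput, Alliot Nagle, Harit Vishwakarma, and Dimitris Papailiopoulos.
\newblock Optimal lottery tickets via subset sum: Logarithmic over-parameterization is sufficient.
\newblock In {\em Advances in Neural Information Processing Systems 33}, 2020.

\bibitem[Sau72]{Sau72}
Norbert Sauer.
\newblock On the density of families of sets.
\newblock {\em Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\end{thebibliography}
\end{document}
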